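\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,height=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\bg}{\bar\gamma}
\newcommand{\TM}{\operatorname{TM}}
\newcommand{\dist}{\operatorname{dist}}

\title{Supremum-norm rates and weak convergence of functional principal components beyond those of the covariance kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the supremum-norm error of an estimated functional principal component is equivalent to the error of the estimated covariance operator in a single direction, and that the same is true for weak convergence in $C[0,1]$. We use this to determine the minimax rate, logarithmic factors included, for noisy curves on a common grid without any assumption on the regularity of the paths. The covariance kernel is $\gamma$-H\"older, and the average of the absolute values of the process over an interval $I$ has an $L_s$-norm of order at most $|I|^{-\kappa}$. The rate which Holzmann and Wilk (2026) found for H\"older continuous paths remains attainable for all grid sizes if and only if $s>4+4\kappa/\min(\gamma,1)$. In this case we also obtain asymptotic normality in $C[0,1]$, under a sharp condition on the grid size. For $\kappa>0$ and dense grids, every estimator of the covariance kernel is polynomially slower in the supremum norm, for all $s$ up to the threshold and in a range beyond it. There the results cannot be obtained by transferring supremum-norm bounds from the kernel.
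\end{abstract}

\section{Introduction}

The functional principal components (FPCs) of a random curve $Z$ are the eigenfunctions of its covariance operator. Estimates of the leading ones are routinely plotted and interpreted at particular locations. Their theory in $L_2$ needs few assumptions: for fully observed curves, $\E\|Z\|_{L_2}^4<\infty$ gives asymptotic normality \citep{DPR}. For $n$ noisy curves with $p$ observations each, optimal $L_2$-rates are studied by \citet{HMW} and \citet{YY} under random designs, and by \citet{BPRR} and \citet{Bou} on a common grid.

Results in the supremum norm ask for considerably more. Under random designs, the uniform rates of \citet{LH} and \citet{ZWY} use moments of $\|Z\|_\infty$. The Gaussian approximations of \citet{CLH} use bounded pointwise moments of order greater than four and a H\"older continuous fourth moment function. For a common grid the sharpest results are those of \citet{HW}. They transfer supremum-norm rates and weak convergence from an estimator of the covariance kernel $\Gamma$ to its eigenfunctions. With the kernel estimator of \citet{BH}, they show that
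\begin{equation}\label{eq:anp}
a_{n,p}=\max\Big(p^{-\gamma},\Big(\frac{\log(np)}{np}\Big)^{\frac{\gamma}{2\gamma+1}},n^{-1/2}\Big)
\end{equation}
is the minimax rate if $\Gamma$ is $\gamma$-H\"older, the errors are sub-Gaussian, and a H\"older norm of the paths has four moments.

Such a transfer never gives a faster rate for the FPC than for the kernel. In this paper we show that the FPC is in general easier to estimate, and we find its exact rate. We drop the regularity of the paths, and assume only that averages of $|Z|$ over the design points in an interval $I$ have $L_s(\Pb)$-norm of order at most $|I|^{-\kappa}$. The value $\kappa=0$ corresponds to bounded pointwise moments, and $\kappa=1/2$ covers moments of the Euclidean norm of the curve. There are three main results.
\begin{enumerate}
\item The FPC has a given rate, or converges weakly in $C[0,1]$, if and only if a univariate residual does (Proposition~\ref{prop:pert} and Theorem~\ref{th:transfer}). This contains Theorem~3 of \citet{HW}.
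\item For all $\gamma>0$, $s>2$ and $0\le\kappa<1$ the minimax rate is $\max(a_{n,p},b_n)$, with an explicit new term $b_n$ (Theorems~\ref{th:lower} and~\ref{th:upper}). It equals $n^{-1/2}$ exactly when $s>4+4\kappa/\min(\gamma,1)$. Theorem~\ref{th:kernel} gives a lower bound for the kernel, which can be polynomially larger on both sides of this threshold.
\item Above the threshold our estimator is asymptotically normal in $C[0,1]$ if $p/(n^{1/(2\gamma)}\log n)\to\infty$. Without this condition no estimator is uniformly asymptotically tight at the rate $\sqrt n$ (Theorem~\ref{th:clt}).
\end{enumerate}
As an illustration, take a Lipschitz kernel, a very dense grid, and the classical assumption $\E\|Z\|_{L_2}^s\le C$ (Corollary~\ref{cor:L2}). For $s=4$ the optimal rate for the FPC is $n^{-3/8}$ up to a logarithm, while the kernel cannot be estimated faster than $n^{-1/4}$. For $s>6$ the FPC estimator is $\sqrt n$-consistent and asymptotically normal in $C[0,1]$, while the kernel cannot be estimated at the rate $\sqrt n$ for any $s$. \citet{HMW} found a gap between FPC and kernel under sparse random designs. The present one has a different cause and persists for arbitrarily dense grids.

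Several ingredients are borrowed. The perturbation argument follows the classical spectral approximation of compact operators \citep{Kato,Osb}, combined with the $L_2\to C$ bound used by \citet{HW}. Smoothing only on one side of the diagonal is taken from \citet{MP} and \citet{BH}. Applying a robust mean to the links of a chain is the idea of \citet{BM}; for trimmed means see \citet{LM} and \citet{OR}. Rare events are the usual device in lower bounds under moment conditions \citep{DLLO}.

Section~\ref{sec:transfer} develops the perturbation theory. Section~\ref{sec:rates} introduces the model and states the lower bounds, the upper bounds and the limit theorem. Section~\ref{sec:proofs} has the proofs, apart from two technical lemmas which are proved in the appendix.

\section{From operator estimates to functional principal components: Two-sided bounds and weak convergence}\label{sec:transfer}

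\subsection{Covariance kernels and the reduced resolvent}

Let $Z$ be a centered process on $[0,1]$ with continuous covariance kernel $\Gamma$. For a kernel $G$ write $(T_Gf)(x)=\int_0^1G(x,y)f(y)\,\mathrm dy$. Let $\lambda_1\ge\lambda_2\ge\ldots\ge0$ be the eigenvalues of $T_\Gamma$, with $L_2$-normalized eigenfunctions $\phi_j$. We fix $k$ and assume that
\[
\|\Gamma\|_\infty\le L,\qquad \delta_k:=\min_{j\ne k}|\lambda_k-\lambda_j|\ge\delta>0 .
\]
Then $\delta\le\lambda_k\le L$ and $\|T_\Gamma f\|_\infty\le L\|f\|_{L_2}$. In particular $\phi_k$ is continuous and $\|\phi_k\|_\infty\le L/\delta$.

Let $Q_kf=f-\langle f,\phi_k\rangle\phi_k$. The reduced resolvent $S_k$ vanishes on $\phi_k$ and inverts $\lambda_k-T_\Gamma$ on its orthogonal complement. Thus
\[
S_kf=\sum_{j\ne k}\frac{\langle f,\phi_j\rangle}{\lambda_k-\lambda_j}\,\phi_j,\qquad (\lambda_k-T_\Gamma)S_k=S_k(\lambda_k-T_\Gamma)=Q_k,
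\]
where the sum also runs over a basis of the null space. It follows that
\begin{equation}\label{eq:S}
S_kf-\frac f{\lambda_k}=\frac1{\lambda_k}T_\Gamma\Big(S_kf-\frac{\langle f,\phi_k\rangle}{\lambda_k}\phi_k\Big),\qquad
\Big\|S_kf-\frac f{\lambda_k}\Big\|_\infty\le\frac{2L}{\delta^2}\|f\|_{L_2}.
\end{equation}
Hence $S_k$ is bounded on $C[0,1]$. We denote the operator norm on this space by $\|\cdot\|_{C\to C}$. For an integral operator it is at most $\sup_x\|G(x,\cdot)\|_{L_1}$, which may be far smaller than $\|G\|_\infty$.

\subsection{Perturbation theory and a two-sided bound in supremum norm}\label{sec:pert}

Let $\hat T$ be a compact operator on $C[0,1]$, not necessarily symmetric. List its eigenvalues with positive real part by decreasing real part, with algebraic multiplicities. If the $k$-th one, $\hat\lambda_k$, exists and is real and simple, let $\hat\phi_k$ be a real eigenfunction for it with $\|\hat\phi_k\|_{L_2}=1$. Otherwise set $\hat\phi_k=0$. Whenever we write $\hat\phi_k-\phi_k$, the signs are aligned so that $\langle\hat\phi_k,\phi_k\rangle\ge0$.

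\begin{proposition}\label{prop:pert}
There are $\eta_0,C>0$, depending only on $L$ and $\delta$, with the following property. If $\Delta=\hat T-T_\Gamma$ satisfies $\eta:=\|\Delta\|_{C\to C}\le\eta_0$, then $\hat\lambda_k$ exists and is real and simple, and
\begin{gather}
\|\hat\phi_k-\phi_k-S_k\Delta\phi_k\|_\infty\le C\eta\,\|Q_k\Delta\phi_k\|_\infty,\label{eq:lin}\\
C^{-1}\|Q_k\Delta\phi_k\|_\infty\le\|\hat\phi_k-\phi_k\|_\infty\le C\|Q_k\Delta\phi_k\|_\infty .\label{eq:twosided}
\end{gather}
\end{proposition}

The operator as a whole therefore only has to be estimated consistently, at any speed. The rate is determined by the single function $Q_k\Delta\phi_k$.

\subsection{Characterizing weak convergence}

\begin{theorem}\label{th:transfer}
Let $\hat T_n$ be random compact operators on $C[0,1]$ with $k$-th eigenfunctions $\hat\phi_{k;n}$. Suppose that $\Delta_n=\hat T_n-T_\Gamma$ satisfies $\|\Delta_n\|_{C\to C}\to0$ in probability, and let $r_n\to\infty$. Then $r_n(\hat\phi_{k;n}-\phi_k)$ converges in distribution in $C[0,1]$ if and only if $r_nQ_k\Delta_n\phi_k$ does. If $\mc R$ is the limit of the second sequence, then $S_k\mc R$ is the limit of the first.
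\end{theorem}

If symmetric kernels $\hat\Gamma_n$ satisfy $\sqrt n(\hat\Gamma_n-\Gamma)\to\mc G$ in distribution in $C([0,1]^2)$, then the conditions hold with $\mc R=Q_kT_{\mc G}\phi_k$. This special case is Theorem~3 of \citet{HW}.

\section{Optimal rates and asymptotic normality for functional principal components}\label{sec:rates}

\subsection{The model}

As in \citet{HW} we observe
\begin{equation}\label{eq:model}
Y_{i,j}=\mu(x_j)+Z_i(x_j)+\varepsilon_{i,j},\qquad i=1,\ldots,n,\quad j=1,\ldots,p,
\end{equation}
at deterministic points $x_1<\ldots<x_p$ in $[0,1]$. The $Z_i$ are independent copies of $Z$, and $\mu$ is unknown and arbitrary. The following two assumptions are in force throughout.

\begin{assumption}[Errors]\label{ass:err}
The $\varepsilon_{i,j}$ are centered, independent, and independent of the $Z_i$, with $\E\varepsilon_{i,j}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Design]\label{ass:des}
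Every interval $I\subseteq[0,1]$ contains at most $C_D\max(p|I|,1)$ design points, and at least one if $|I|\ge C_D/p$.
\end{assumption}

Both are implied by the assumptions of \citet[Theorem 12]{HW}; the second half of Assumption~\ref{ass:des} follows from their conditions (W1) and (W2) on the weights.

Fix $\gamma>0$, and put $\bg=\min(\gamma,1)$ and $\zeta=\lceil\gamma\rceil-1$. The H\"older norm of a kernel is taken on the triangle $\{0\le x\le y\le1\}$. It is the maximum of the suprema of the partial derivatives of order at most $\zeta$ and the $(\gamma-\zeta)$-H\"older constants of those of order $\zeta$. Let $\mc P_0$ be the class of centered, jointly measurable, square-integrable processes for which $\Gamma$ has H\"older norm at most $L$ and $\delta_k\ge\delta$.

For a random variable $V$ write $\|V\|_s=(\E|V|^s)^{1/s}$. For $s>2$ and $0\le\kappa<1$, let $\mc P(s,\kappa)$ consist of all $Z\in\mc P_0$ with
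\begin{equation}\label{eq:moment}
\Big\|\frac1{p|I|}\sum_{x_j\in I}|Z(x_j)|\Big\|_s\le C_Z|I|^{-\kappa}\qquad\text{for all intervals }I\subseteq[0,1]\text{ with }|I|\ge1/p .
\end{equation}
A bound on $\sup_x\|Z(x)\|_s$ gives \eqref{eq:moment} with $\kappa=0$. By H\"older's inequality, a bound on the $s$-th moment of $(p^{-1}\sum_j|Z(x_j)|^u)^{1/u}$ gives \eqref{eq:moment} with $\kappa=1/u$. The paths may have jumps and tall narrow spikes.

We write $\mc P_H$ for the class of \citet{HW}. It consists of the $Z\in\mc P_0$ with $|Z(x)-Z(y)|\le M|x-y|^{\beta}$ and $\E M^4+\E Z(0)^4\le C_Z$, for a fixed $\beta\in(0,1]$.

To state the rates, set $\ell_n=(\log n)/n$ and
\begin{equation}\label{eq:param}
s^*=4+\frac{4\kappa}{\bg},\qquad \alpha=\max(\gamma,\bg+\kappa),\qquad d=\frac{\bg\,(s^*-s)}{s-2}.
\end{equation}
Then let $r_{n,p}=\max(a_{n,p},b_n)$, where
\begin{equation}\label{eq:bn}
b_n=\begin{cases}
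\ell_n^{\,(1-2/s)\,\alpha/(\alpha+\kappa)},&2<s\le4,\\
\ell_n^{\,\alpha/(2\alpha+d)},&4<s<s^*,\\
n^{-1/2}(\log n)^{1-1/s},&s=s^*>4,\\
n^{-1/2},&s>s^*.
\end{cases}
\end{equation}

\subsection{Lower bounds}

Following \citet{HW}, we measure the loss by $\dist(\phi,\psi)=\min(\|\phi-\psi\|_\infty,\|\phi+\psi\|_\infty)$.

\begin{theorem}[Lower bound for the FPC]\label{th:lower}
Let the errors be i.i.d.\ $\mc N(0,\sigma^2)$ with $\sigma>0$, and let $\delta$ be sufficiently small in terms of $\gamma,s,\kappa,k,L,C_Z$ and $C_D$. Then for some $c>0$,
\[
\liminf_{n,p\to\infty}\ \inf_{\hat\phi}\ \sup_{Z\in\mc P(s,\kappa)}\Pb\big(\dist(\hat\phi,\phi_k)\ge c\,r_{n,p}\big)>0,
\]
where $\hat\phi$ ranges over all estimators.
\end{theorem}

\begin{theorem}[Lower bound for the kernel]\label{th:kernel}
Under the assumptions of Theorem~\ref{th:lower} set
\[
b_n'=\ell_n^{\,(1-2/s)\,\gamma/(\gamma+2\kappa)}\quad\text{if }s\le4,\qquad b_n'=\ell_n^{\,\gamma/(2\gamma+2\kappa+d)}\quad\text{if }s>4 .
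\]
If $p=p_n$ satisfies $p^{-\gamma}\le b_n'$, then for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\Gamma}\ \sup_{Z\in\mc P(s,\kappa)}\Pb\big(\|\hat\Gamma-\Gamma\|_\infty\ge c\,b_n'\big)>0 .
\]
\end{theorem}

\begin{remark}[The gap between FPC and kernel]
If $\kappa>0$ and $2\kappa+d>0$, then $b_n'/b_n$ grows polynomially in $n$. This covers all $s\le s^*$ and an interval beyond $s^*$. Since $2\kappa+d=(s(2\kappa-\bg)+4\bg)/(s-2)$, it covers all $s$ if $\kappa\ge\bg/2$, and in particular if $\kappa=1/2$.

The proofs show where the gap comes from. On an event of probability $\pi$, a curve may have a score $\langle Z,\phi_k\rangle$ of size $\pi^{-1/s}$ and spikes of width $h$ and height $\pi^{-1/s}h^{-\kappa}$. The kernel involves the product of two spikes, and the FPC only the product of a spike and a score. The smoothness of $\Gamma$ limits the variance of a spike to the order $h^{\bg}$, which is why $s^*$ depends on $\gamma$.
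\end{remark}

\subsection{Upper bounds}\label{sec:upper}

We smooth with weights of the type used by \citet{BH}.

\begin{lemma}\label{lem:weights}
There are $c_0\ge\max(1,2C_D)$ and $C>0$ such that for $c_0/p\le h\le1$ there exist measurable weights $w_{j,j'}(x,y)$, $x,y\in[0,1]$, with the following properties. They vanish unless $j\ne j'$, $|x_j-x|\le h$ and $|x_{j'}-y|\le h$. Further, for all $Z\in\mc P_0$,
\[
|w_{j,j'}(x,y)|\le\frac C{(ph)^2},\qquad\sum_{j,j'}w_{j,j'}(x,y)=1,\qquad\Big|\sum_{j,j'}w_{j,j'}(x,y)\Gamma(x_j,x_{j'})-\Gamma(x,y)\Big|\le Ch^\gamma .
\]
\end{lemma}

For a bandwidth $h$ with $\max(c_0/p,n^{-1/\gamma})\le h\le1$, the estimator is built in three steps.

\emph{Centering.} Set aside the last $(2\lceil\log n\rceil+1)\lceil n^{3/4}\rceil$ curves and split them into blocks of size $\lceil n^{3/4}\rceil$. Let $\tilde\mu_j$ be the median of the block means of the observations at $x_j$. There remain $N$ curves, with $N/n\to1$.

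\emph{Smoothing.} For $i=1,\ldots,N$ put
\[
G_i(x,y)=\sum_{j,j'}w_{j,j'}(x,y)\,(Y_{i,j}-\tilde\mu_j)(Y_{i,j'}-\tilde\mu_{j'}).
\]
We regard $G_i$ as the map $x\mapsto G_i(x,\cdot)$ with values in $L_1[0,1]$.

\emph{Trimming along a chain.} For $X_1,\ldots,X_N\in L_1[0,1]$, let $\TM_t(X_1,\ldots,X_N)$ be $1/N$ times the sum that remains after deleting the $t$ elements of largest $L_1$-norm, with ties broken by the index. For $l\ge0$ let $\mc X_l$ be the set of multiples of $2^{-2^l}$ in $[0,1]$. Let $\Pi_l$ be piecewise linear interpolation in the variable $x$ at these nodes, and let $\Pi_{-1}=0$. With $l_n$ the smallest integer such that $2^{l_n}\ge(\log_2n)/\bg$, define
\begin{equation}\label{eq:est}
X_i^l=G_i-\Pi_{l-1}G_i,\qquad
\hat\Gamma_n=\sum_{l=0}^{l_n}\Pi_l\Big[x\mapsto\TM_{2^l}\big(X_1^l(x),\ldots,X_N^l(x)\big)\Big].
\end{equation}
Since $\Pi_l\Pi_{l-1}=\Pi_{l-1}$, without trimming the sum would telescope to $\Pi_{l_n}(N^{-1}\sum_iG_i)$. The operator $\hat T_n=T_{\hat\Gamma_n}$ has finite rank, and in general it is not symmetric. Our estimator $\hat\phi_{k;n}$ is its $k$-th eigenfunction in the sense of Section~\ref{sec:pert}.

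\begin{theorem}[Upper bound]\label{th:upper}
Let $s>2$, $0\le\kappa<1$ and $h=c_0\,r_{n,p}^{1/\gamma}$. Then
\[
\lim_{C\to\infty}\ \limsup_{n,p\to\infty}\ \sup_{Z\in\mc P(s,\kappa)}\Pb\big(\|\hat\phi_{k;n}-\phi_k\|_\infty\ge C\,r_{n,p}\big)=0,
\]
uniformly in $\mu$ and in the error distributions. The same holds for $\mc P_H$ with $a_{n,p}$ in place of $r_{n,p}$.
\end{theorem}

\begin{remark}[Relation to \citet{HW}]
Theorems~\ref{th:lower} and~\ref{th:upper} show that $r_{n,p}$ is the minimax rate. It is of the order $a_{n,p}$ for all sequences $p$ if and only if $s>s^*$. We include $\mc P_H$ to show that the estimator loses nothing in the setting of Theorem~12(ii) of \citet{HW}. As in that theorem, $k$ is fixed and the bandwidth depends on $\gamma$. The parameters $s$ and $\kappa$ enter the estimator only through the bandwidth, and only if $s\le s^*$.
\end{remark}

\subsection{Asymptotic normality}

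Let $\omega(f;u)=\sup_{|x-x'|\le u}|f(x)-f(x')|$. For $p=p_n$, a class $\mc P$ and estimators $\hat\phi_n$, consider the equicontinuity condition
\begin{equation}\label{eq:equi}
\lim_{u\downarrow0}\ \limsup_{n\to\infty}\ \sup_{Z\in\mc P}\Pb\big(\sqrt n\,\omega(\hat\phi_n-\phi_k;u)>\epsilon\big)=0\qquad\text{for all }\epsilon>0 .
\end{equation}
It is necessary for $\sqrt n(\hat\phi_n-\phi_k)$ to be asymptotically tight in $C[0,1]$ uniformly over $\mc P$.

\begin{theorem}\label{th:clt}
\begin{enumerate}
\item[(i)] Let $\mc P=\mc P(s,\kappa)$ with $s>s^*$, or $\mc P=\mc P_H$. Suppose that
\begin{equation}\label{eq:dense}
p\big/\big(n^{1/(2\gamma)}\log n\big)\to\infty,
\end{equation}
and choose $h\ge n^{-1/\gamma}$ with $\sqrt n\,h^\gamma\to0$ and $ph/\log n\to\infty$. Then $\hat\phi_{k;n}$ satisfies \eqref{eq:equi}. For each fixed $Z$ which lies in $\mc P$ for all $n$,
\[
\sqrt n\,(\hat\phi_{k;n}-\phi_k)\ \stackrel D\to\ S_k\mc W\qquad\text{in }C[0,1],
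\]
where $\mc W$ is a continuous centered Gaussian process with the covariance of $x\mapsto\langle Z,\phi_k\rangle Z(x)$.
\item[(ii)] Under the assumptions of Theorem~\ref{th:lower}, if \eqref{eq:dense} fails, then no estimator satisfies \eqref{eq:equi} over the Gaussian members of $\mc P(s,\kappa)$.
\end{enumerate}
\end{theorem}

On $\mc P_H$ the limit agrees with that of \citet{HW}. Their limit theorem in model \eqref{eq:model} rests on that of \citet[Theorem 9]{BH} for the kernel, which requires $p\gtrsim n^{1/(2\gamma)}(\log n)^{1+\epsilon}$.

\begin{example}[A process whose kernel has no continuous Gaussian limit]
Let $\gamma=1$, $s>6$, $x_j=j/p$, and let $g$ be smooth with support in $[-1,1]$ and $g(0)=1$. For $m\ge1$ put $h_m=4^{-m}$ and $\pi_m=h_m^{2s/(s-2)}$. With probability $\pi_m$ let $U(x)=\pm m^{-1}\pi_m^{-1/s}h_m^{-1/2}g(x/h_m-2)$, with a fair sign, and let $U=0$ with the remaining probability.

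The $m$-th spike contributes $O(m^{-2})$ to the Lipschitz constant of the covariance kernel. Its support contains at most $3ph_m$ design points, so it contributes $O(m^{-s})$ to $\E(p^{-1}\sum_jU(x_j)^2)^{s/2}$. Let $Z$ be the sum of a small multiple of $U$ and an independent Brownian motion. Then $Z\in\mc P(s,1/2)$ for all $p$, with suitable constants, and Theorem~\ref{th:clt}(i) applies. But $\E U(2h_m)^4=m^{-4}h_m^{-4/(s-2)}\to\infty$, so no continuous Gaussian field has the covariance of $Z(x)Z(y)$.
\end{example}

For very dense grids, \eqref{eq:moment} can be replaced by the classical moment condition, which does not refer to the design. Let $\mc P_{L_2}(s)=\{Z\in\mc P_0:\E\|Z\|_{L_2}^s\le C_Z^s\}$.

\begin{corollary}\label{cor:L2}
Let $p\ge n^{2/\bg}$ and put $\kappa=1/2$, so that $s^*=4+2/\bg$ and eventually $r_{n,p}=b_n$.
\begin{enumerate}
\item[(i)] Theorem~\ref{th:upper}, and Theorem~\ref{th:clt}(i) if $s>s^*$, hold for $\mc P_{L_2}(s)$.
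\item[(ii)] Theorem~\ref{th:kernel}, and Theorem~\ref{th:lower} if $s<s^*$, hold for $\mc P_{L_2}(s)$ with $1/n$ in place of $\ell_n$.
\end{enumerate}
\end{corollary}

For $s=4$ the rate for the FPC is thus $n^{-\alpha/(2\alpha+1)}$ with $\alpha=\max(\gamma,\bg+1/2)$, and the lower bound for the kernel is $n^{-\gamma/(2\gamma+2)}$. For the class $\mc P_{L_2}(s)$ with $s\le s^*$ we do not determine the logarithmic factor.

\section{Proofs}\label{sec:proofs}

We write $\lesssim$ for an inequality up to a constant that depends only on the fixed parameters of the model and of the class, and we take $n$ and $p$ to be large. From \eqref{eq:param} one computes
\begin{equation}\label{eq:identity}
(2\bg+2\kappa+d)(1-2/s)=\bg+2\kappa .
\end{equation}

\subsection{Proofs of Proposition \ref{prop:pert} and Theorem \ref{th:transfer}}

\begin{proof}[Proof of Proposition~\ref{prop:pert}]
We drop the index $k$ and write $T=T_\Gamma$. Here constants depend only on $L$ and $\delta$.

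\emph{Step 1: The spectrum.} Extend the operators to complex-valued functions, which preserves their norms. Let $\Sigma=\{0,\lambda_1,\lambda_2,\ldots\}$, and let $z$ have distance $\varrho>0$ from $\Sigma$. The resolvent $(z-T)^{-1}$ has norm at most $1/\varrho$ on $L_2$. The identity $(z-T)^{-1}=z^{-1}(1+T(z-T)^{-1})$ therefore gives
\begin{equation}\label{eq:res}
\|(z-T)^{-1}\|_{C\to C}\le|z|^{-1}(1+L/\varrho)\le\varrho^{-1}(1+L/\varrho).
\end{equation}
For small $\eta_0$ and all $t\in[0,1]$, the Neumann series shows that the spectrum of $T+t\Delta$ lies within distance $\delta/4$ of $\Sigma$. The lines $\operatorname{Re}z=\lambda\pm\delta/2$ split it into three parts. The Riesz projections of the middle and the right part are continuous in $t$, so their ranks are constant, and equal to $1$ and $k-1$. Hence the middle part of the spectrum of $\hat T$ consists of the simple eigenvalue $\hat\lambda=\hat\lambda_k$. It is real, since the spectrum is invariant under conjugation.

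If $\hat\lambda\ne\lambda$, then $\hat\lambda-T-\Delta$ is not invertible, so \eqref{eq:res} gives $1\le\eta\hat\lambda^{-1}(1+L/|\hat\lambda-\lambda|)$. As $|\hat\lambda-\lambda|\le\delta/4$ and $\hat\lambda\ge3\delta/4$, we get $|\hat\lambda-\lambda|\lesssim\eta$.

\emph{Step 2: The eigenfunction.} Write $\hat\phi=a\phi+v$ with $v=Q\hat\phi$ and $a\in[0,1]$. Applying $S$ to $(\lambda-T)\hat\phi=(\Delta-\hat\lambda+\lambda)\hat\phi$ gives
\[
v=aS\Delta\phi+S(\Delta-\hat\lambda+\lambda)v .
\]
The last term has supremum norm $\lesssim\eta\|v\|_\infty$. Since $S=SQ$, for small $\eta_0$ it follows that $\|v\|_\infty\lesssim\|Q\Delta\phi\|_\infty\lesssim\eta$. Also $1-a\le1-a^2=\|v\|_{L_2}^2\lesssim\eta\|Q\Delta\phi\|_\infty$. Now \eqref{eq:lin} follows from
\[
\hat\phi-\phi-S\Delta\phi=(a-1)(\phi+S\Delta\phi)+S(\Delta-\hat\lambda+\lambda)v .
\]
Because $S=SQ$ and $Q=(\lambda-T)S$, the norms $\|S\Delta\phi\|_\infty$ and $\|Q\Delta\phi\|_\infty$ are comparable. After decreasing $\eta_0$, \eqref{eq:lin} therefore implies \eqref{eq:twosided}.
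\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
If either sequence converges, then $r_n\|Q_k\Delta_n\phi_k\|_\infty=O_\Pb(1)$ by \eqref{eq:twosided}. By \eqref{eq:lin}, $r_n(\hat\phi_{k;n}-\phi_k)=S_k(r_nQ_k\Delta_n\phi_k)+o_\Pb(1)$ in $C[0,1]$. Apply the continuous mapping theorem, with $S_k$ in one direction and with $\lambda_k-T_\Gamma$ in the other.
\end{proof}

\subsection{Proofs of Theorems \ref{th:lower} and \ref{th:kernel}}\label{sec:prooflower}

We take $\mu=0$ and use Theorem 2.5 of \citet{Tsy} in the following form. Suppose that $J+1\ge3$ hypotheses have parameters at pairwise distance at least $2\epsilon$, and Kullback--Leibler divergences of at most $(\log J)/10$ from the first hypothesis. Then under one of them any estimator has an error of at least $\epsilon$, with a probability bounded below by an absolute constant.

Let $\psi_j(x)=\sqrt2\cos(\pi jx)$ and $Z_*=W_0+\sqrt2\sum_{1\le j<k}W_j\psi_j$, with independent standard normal $W_j$. The kernel $\Gamma_*$ of $Z_*$ has $k$-th eigenvalue $1$, spectral gap $1$ and eigenfunction $1$. We write $(f\otimes g)(x,y)=f(x)g(y)$.

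\begin{lemma}\label{lem:bump}
There is a $c_*>0$, depending only on $k$, with the following property. Let $\Gamma_0$ and $\Gamma_1$ be continuous covariance kernels and $f$ a continuous function, all depending on $n$, with
\[
\|\Gamma_0-\Gamma_*\|_\infty\le c_*,\qquad\|\Gamma_1-\Gamma_0-f\otimes1-1\otimes f\|_\infty\le\|f\|_\infty^2\to0,\qquad\|f\|_{L_2}=o(\|f\|_\infty).
\]
Then eventually both kernels have $k$-th spectral gap at least $1/2$. Their $k$-th eigenfunctions satisfy $\|\phi^{(1)}-\phi^{(0)}-af\|_\infty=o(\|f\|_\infty)$, where $a\ge1/2$ depends only on $\Gamma_0$.
\end{lemma}

\begin{proof}
The statement on the gaps is Weyl's inequality. Let $\lambda^{(0)}$ be the $k$-th eigenvalue of $\Gamma_0$. For small $c_*$, Proposition~\ref{prop:pert} at $\Gamma_*$ gives $a:=\langle\phi^{(0)},1\rangle/\lambda^{(0)}\ge1/2$. Further,
\[
T_{\Gamma_1-\Gamma_0}\phi^{(0)}=\langle\phi^{(0)},1\rangle f+O(\|f\|_{L_2}+\|f\|_\infty^2)
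\]
uniformly on $[0,1]$. Now apply \eqref{eq:lin} and \eqref{eq:S} at $\Gamma_0$.
\end{proof}

\paragraph{The construction.}
Fix a smooth $g$ with $0\le g\le1$, support in $[-1,1]$, and $g=1$ on $[-1/2,1/2]$. We use $R$ widths $h_m=2^{1-m}h_1$, probabilities $\pi_m$ with $\sum_m\pi_m\le1$, and correlations $\rho_m\in[0,1]$, for $m=1,\ldots,R$. We shall have $h_1\le n^{-c}$ for some $c>0$, and $R=1$ if $\kappa=0$. For a small constant $c_2>0$ the parameters will satisfy
\begin{equation}\label{eq:cond}
h_R\ge1/p,\qquad v_m:=\pi_m^{1-2/s}h_m^{-2\kappa}\le h_m^{\bg},\qquad\sum_m\pi_m\rho_m^2\le c_2^2\,\ell_n .
\end{equation}
Put $J=\lfloor h_1^{-(1-\kappa)/2}\rfloor$, $z_l=(l-1/2)/J$ and $g_{l,m}(x)=g((x-z_l)/h_m)$ for $l=1,\ldots,J$. Then $\log J\gtrsim\log n$, and the intervals $[z_l-h_1,z_l+h_1]\subset(0,1)$ are at least $1/(2J)$ apart.

Let $\iota$ equal $m$ with probability $\pi_m$, and $0$ otherwise. Let $\chi_0,\ldots,\chi_J$ be random signs. Set $U=0$ if $\iota=0$, and
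\[
U=\pi_m^{-1/s}\Big(R^{-1/s}\chi_0+h_m^{-\kappa}\sum_{l=1}^J\chi_l\,g_{l,m}\Big)\qquad\text{if }\iota=m\ge1 .
\]
Under $P_0$ the signs are fair, independent, and independent of $\iota$. Under $P_{a,l}$, where $0\le a<l\le J$, their conditional law given $\iota=m\ge1$ has density $1+\rho_m\chi_a\chi_l$ with respect to the uniform law. In all cases $U$ is centered.

\emph{Moments.} The bound on $|U|$ obtained by replacing all signs by $+1$ has the same law under all hypotheses. Let $|I|\ge1/p$. The constant term contributes at most $C_D|I|$ to $\|p^{-1}\sum_{x_j\in I}|U(x_j)|\|_s$. Since $h_R\ge1/p$, one location $l$ contributes
\[
\lesssim\Big(\sum_m\big(h_m^{-\kappa}\min(|I|,h_m)\big)^s\Big)^{1/s}\lesssim\min(|I|,h_1)^{1-\kappa}.
\]
Here the sum has one term, or else $0<\kappa<1$ and it is geometric on both sides of $h_m=|I|$. If $I$ meets two or more locations, then $|I|\ge1/(2J)$, and all locations together contribute $\lesssim Jh_1^{1-\kappa}\le1/J\le2|I|$. So $U$ satisfies \eqref{eq:moment} with a constant independent of $n$ and $p$.

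\emph{Covariance.} Under $P_0$ the kernel of $U$ is the sum of a constant in $[0,1]$ and of
\[
\Lambda=\sum_mv_m\sum_lg_{l,m}\otimes g_{l,m}.
\]
If $\gamma<1$, the increments of $\Lambda$ over a distance $t$ are $\lesssim\sum_mh_m^\gamma\min(1,t/h_m)\lesssim t^\gamma$. In this case let $U'=0$.

If $\gamma\ge1$, we complete $\Lambda$ to a Brownian kernel. The derivatives $g_{l,m}'$ have essentially disjoint supports, and $h_m\|g_{l,m}'\|_{L_2}^2=C_g:=\int(g')^2$. For $F=\sum_it_i1_{[0,y_i]}$, Bessel's inequality and $v_m\le h_m$ give
\[
\sum_{i,i'}t_it_{i'}\Lambda(y_i,y_{i'})=\sum_{l,m}v_m\langle g_{l,m}',F\rangle^2\le C_g\|F\|_{L_2}^2=C_g\sum_{i,i'}t_it_{i'}\min(y_i,y_{i'}).
\]
Hence $C_g\min(x,y)-\Lambda(x,y)$ is the kernel of a centered Gaussian process $U'$.

In both cases take $Z_*$, $U$ and $U'$ independent. The kernel of $U+U'$ under $P_0$ then has bounded H\"older norm. Passing from $P_0$ to $P_{0,l}$ adds to it
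\begin{equation}\label{eq:pert0}
f_l\otimes1+1\otimes f_l,\qquad f_l=\sum_m\eta_mg_{l,m},\qquad\eta_m=R^{-1/s}\rho_m\pi_m^{1-2/s}h_m^{-\kappa}.
\end{equation}
If $R=1$, passing from $P_0$ to $P_{1,l}$ adds
\begin{equation}\label{eq:pert1}
\rho_1v_1\,(g_{1,1}\otimes g_{l,1}+g_{l,1}\otimes g_{1,1}).
\end{equation}

\emph{Hypotheses.} We take $Z=c_3(Z_*+c_1(U+U'))$. Choose $c_1$ so small that the kernel of $Z/c_3$ under $P_0$ is within $c_*$ of $\Gamma_*$. Suppose that the perturbations \eqref{eq:pert0} or \eqref{eq:pert1} have bounded H\"older norm and tend to zero uniformly. Then all hypotheses have a spectral gap of at least $c_3^2/2$. The Gaussian parts have bounded pointwise moments. Thus all hypotheses lie in $\mc P(s,\kappa)$ if $c_3$ is small and $\delta\le c_3^2/2$.

\emph{Divergences.} Only the law of $(\iota,\chi_0,\ldots,\chi_J)$ varies. By the data processing inequality and the $\chi^2$-bound, the Kullback--Leibler divergence of the observations under $P_{a,l}$ from those under $P_0$ is at most $n\sum_m\pi_m\rho_m^2\le c_2^2\log n$. For small $c_2$ this is below $\log(J-1)/10$.

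\begin{proof}[Proof of Theorem~\ref{th:lower}]
Theorem~10 of \citet{HW} gives the lower bound $a_{n,p}$ for Gaussian processes whose kernel has H\"older norm at most $L'$ on $[0,1]^2$ and spectral gap at least $\delta$, provided that $\delta/L'$ is small. For small $L'$ these processes lie in $\mc P(s,\kappa)$. It remains to prove the lower bound $b_n$ when $s\le s^*$ and $p^{-\gamma}\le b_n$.

We use $P_0,P_{0,1},\ldots,P_{0,J}$. The $f_l$ have disjoint supports of length at most $2h_1\to0$, and $\|f_l\|_\infty=\sum_m\eta_m$. If this sum tends to zero, Lemma~\ref{lem:bump} shows that the eigenfunctions are at pairwise distance $\gtrsim\sum_m\eta_m$. It therefore suffices to choose the parameters such that \eqref{eq:cond} holds and
\[
\sum_m\eta_mh_m^{-\gamma}\lesssim1,\qquad\sum_m\eta_m\asymp b_n .
\]

\emph{Case $s\le4$.} Take $R=1$, $h_1=b_n^{1/\alpha}$, $\pi_1=\ell_n$ and $\rho_1=c_2$. Then $\pi_1^{1-2/s}=h_1^{\alpha+\kappa}$. Hence $v_1=h_1^{\alpha-\kappa}\le h_1^{\bg}$ and $\eta_1=c_2h_1^\alpha=c_2b_n$. Finally, $h_1^\gamma\ge b_n\ge p^{-\gamma}$, which gives both $\eta_1h_1^{-\gamma}\le c_2$ and $h_1\ge1/p$.

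\emph{Case $4<s<s^*$.} Take $R=1$, $h_1=b_n^{1/\alpha}$, $\pi_1=h_1^{2\bg+2\kappa+d}$ and $\rho_1=c_2h_1^{\alpha-\bg-\kappa}$. By \eqref{eq:identity}, $v_1=h_1^{\bg}$ and $\eta_1=c_2h_1^\alpha=c_2b_n$. Further $\pi_1\rho_1^2=c_2^2h_1^{2\alpha+d}=c_2^2\ell_n$, and again $h_1^\gamma\ge b_n\ge p^{-\gamma}$.

\emph{Case $s=s^*>4$.} Here $\kappa>0$ and $d=0$, and we spread the signal over logarithmically many widths. Take
\[
h_1=n^{-1/(8\alpha)},\qquad R=\lfloor\log_2(1/h_1)\rfloor,\qquad\pi_m=h_m^{2\bg+2\kappa},\qquad\rho_m=c_2\Big(\frac{\ell_n}{R\,\pi_m}\Big)^{1/2}.
\]
Then $h_R\ge n^{-1/(4\alpha)}$. This gives $\pi_m\ge n^{-1/2}$, hence $\rho_m\le1$, and also $h_R^\gamma\ge n^{-1/4}\ge b_n\ge p^{-\gamma}$. We have $\sum_m\pi_m\rho_m^2=c_2^2\ell_n$. By \eqref{eq:identity}, $v_m=h_m^{\bg}$ and $\eta_m=c_2\ell_n^{1/2}R^{-1/2-1/s}$. So $\sum_m\eta_m=c_2\ell_n^{1/2}R^{1/2-1/s}\asymp b_n$, and $\sum_m\eta_mh_m^{-\gamma}\lesssim b_nn^{1/4}\to0$.
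\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:kernel}]
We use $P_0,P_{1,2},\ldots,P_{1,J}$ with $R=1$ and $h_1=(b_n')^{1/\gamma}\ge1/p$. If $s\le4$, take $\pi_1=\ell_n$ and $\rho_1=c_2$, so that $v_1=h_1^\gamma$. If $s>4$, take $\pi_1=h_1^{2\bg+2\kappa+d}$ and $\rho_1=c_2h_1^{\gamma-\bg}$, so that $v_1=h_1^{\bg}$ and $\pi_1\rho_1^2=c_2^2\ell_n$. In both cases \eqref{eq:cond} holds and $\rho_1v_1=c_2h_1^\gamma=c_2b_n'$. The perturbations \eqref{eq:pert1} thus have bounded H\"older norm, disjoint supports and height $c_2b_n'$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}\label{sec:proofupper}

For a random variable $V\ge0$ and $0<\tau\le1$ define
\[
K_\tau(V)=\inf\big\{\|V'\|_1+\sqrt\tau\,\|V''\|_2:\ V',V''\ge0,\ V\le V'+V''\big\}.
\]
This functional is monotone, subadditive and positively homogeneous. Splitting $V$ at the level $c\tau^{-1/m}$ shows that
\begin{equation}\label{eq:K}
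K_\tau(V)\le C_m\,c\,\tau^{1-1/m}\qquad\text{if }1<m<2\text{ and }\Pb(V>u)\le(c/u)^m\text{ for all }u>0 .
\end{equation}

\begin{lemma}\label{lem:trim}
Let $X_1,\ldots,X_N$ be independent in $L_1[0,1]$, with common mean $\vartheta$ and average $\bar X$. Let $1\le t\le N$, and let $K_{t/N}(\|X_i\|_{L_1})\le B$ for all $i$, where $B>0$. Then for every seminorm $|\cdot|_*\le\|\cdot\|_{L_1}$ and every $z\ge1$,
\[
\Pb\big(|\TM_t(X_1,\ldots,X_N)-\vartheta|_*>\E|\bar X-\vartheta|_*+35z^2B\big)\le(56/z)^t .
\]
If $|f|_*=|\langle f,\phi\rangle|$ with $\|\phi\|_\infty\le1$, then $\E|\bar X-\vartheta|_*\le45B$.
\end{lemma}

The next lemma turns smoothness of the kernel into tail bounds. Let
\[
G^Z(x,y)=\sum_{j,j'}w_{j,j'}(x,y)Z(x_j)Z(x_{j'}),\qquad V(x)=\|G^Z(x,\cdot)\|_{L_1},\qquad\tau_l=2^l/N .
\]
For each $\theta>0$ we have $\sum_{l\le l_n}\tau_l^\theta\lesssim\ell_n^\theta$. We call $\mc P_H$ and the classes $\mc P(s,\kappa)$ with $s>s^*$ \emph{regular}.

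\begin{lemma}\label{lem:moments}
The following bounds hold uniformly over the class.
\begin{enumerate}
\item[(i)] There is an $m_0\in(1,2]$ with $\sup_{x,y}\|G^Z(x,y)\|_{m_0}\lesssim1$.
\item[(ii)] For $\mc P(s,\kappa)$ with $s\le s^*$, and $h^\gamma\ge b_n$, we have $\sum_{l\le l_n}\sup_xK_{\tau_l}(V(x))\lesssim b_n$.
\item[(iii)] For a regular class there is a $\nu>0$ such that
\[
\|V(x)\|_2\lesssim1,\qquad\big\|\,\|G^Z(x,\cdot)-G^Z(x',\cdot)\|_{L_1}\big\|_2\lesssim(|x-x'|+h)^\nu .
\]
If moreover $Z$ is fixed and $h\to0$, then $\E\|G^Z(x,\cdot)-Z(x)Z\|_{L_1}^2\to0$ for each $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\mc P_H$ we have $|G^Z(x,y)-Z(x)Z(y)|\lesssim(|Z(0)|+M)^2h^\beta$, from which (i) and (iii) follow. So let $Z\in\mc P(s,\kappa)$. The smoothness of $\Gamma$ gives
\begin{equation}\label{eq:incr}
\|Z(x_j)-Z(x)\|_2\lesssim b^{\bg/2}\qquad\text{if }|x_j-x|\le b,\quad b\ge1/p,
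\end{equation}
and likewise $\|Z(x)-Z(x')\|_2\lesssim|x-x'|^{\bg/2}$. For $h\le b\le1$ put
\[
A_b(x)=\frac1{pb}\sum_{|x_j-x|\le b}|Z(x_j)|,\qquad A=\frac1p\sum_j|Z(x_j)| .
\]
By \eqref{eq:moment}, $\|A_b(x)\|_s\lesssim b^{-\kappa}$ and $\|A\|_s\lesssim1$. Since $\int_0^1A_h(y)\,\mathrm dy\le2A$, Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:envelope}
|G^Z(x,y)|\lesssim A_h(x)A_h(y),\qquad V(x)\lesssim A_h(x)\,A .
\end{equation}

\emph{Tails of $A_h(x)$.} Average the inequality $|Z(x_j)|\le|Z(x_{j'})|+|Z(x_j)-Z(x_{j'})|$ over $|x_j-x|\le h$ and $|x_{j'}-x|\le b$. The two windows contain $\asymp ph$ and $\asymp pb$ points. By \eqref{eq:incr} we get $A_h(x)\lesssim A_b(x)+F$ with $\|F\|_2\lesssim b^{\bg/2}$. Therefore
\[
\Pb(A_h(x)>u)\lesssim b^{-\kappa s}u^{-s}+b^{\bg}u^{-2},\qquad h\le b\le1 .
\]
Put
\[
q=\frac{s(\bg+2\kappa)}{\bg+\kappa s}\in(2,s],\qquad u_h=h^{-(\bg+\kappa s)/(s-2)},\qquad\text{so that}\quad u_h^{s-q}=h^{-\kappa s}.
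\]
For $1\le u\le u_h$ choose $b=u^{-(s-2)/(\bg+\kappa s)}$, which makes both terms equal to $u^{-q}$. For $u>u_h$ use $\|A_h(x)\|_s\lesssim h^{-\kappa}$. This yields
\begin{equation}\label{eq:tail}
\Pb(A_h(x)>u)\lesssim u^{-q}\min\big(1,(u_h/u)^{s-q}\big),\qquad u>0 .
\end{equation}
As $q>2$, (i) follows from \eqref{eq:envelope}.

Define $m$ by $1/m=1/q+1/s$. If $A_h(x)A>u$, then $A_h(x)>u^{m/q}$ or $A>u^{m/s}$. Hence
\begin{equation}\label{eq:tailV}
\Pb(V(x)>u)\lesssim u^{-m},\qquad 1-\frac1m=\Big(1-\frac2s\Big)\frac{\bg+\kappa}{\bg+2\kappa}=\frac{\bg+\kappa}{2(\bg+\kappa)+d},
\end{equation}
where we used \eqref{eq:identity}. In particular $m-2$ has the sign of $s-s^*$.

\emph{Proof of (ii).} There are four cases.

If $s<s^*$ and $\alpha=\bg+\kappa$, then \eqref{eq:K} and \eqref{eq:tailV} bound the sum by a multiple of $\ell_n^{1-1/m}=b_n$.

If $s\le4$ and $\alpha=\gamma$, then $\|V(x)\|_{s/2}\lesssim h^{-\kappa}$. So the sum is $\lesssim\ell_n^{1-2/s}h^{-\kappa}\le\ell_n^{1-2/s}b_n^{-\kappa/\gamma}=b_n$.

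If $4<s<s^*$ and $\alpha=\gamma$, then $s'=2s/(s-2)$ lies in $(q,s)$. Integrating \eqref{eq:tail} gives $\|A_h(x)\|_{s'}\lesssim u_h^{1-q/s'}=h^{-d/2}$. By H\"older's inequality $\|V(x)\|_2\lesssim h^{-d/2}$. So the sum is $\lesssim\ell_n^{1/2}b_n^{-d/(2\gamma)}=b_n$.

If $s=s^*>4$, then $1/q+1/s=1/2$. Split $A_h(x)$ at the level $n^{2/(q-2)}$. By \eqref{eq:tail} the lower part has $L_q(\Pb)$-norm $\lesssim(\log n)^{1/q}$, and the upper part has $L_2(\Pb)$-norm $\lesssim1/n$. Multiplying by $A$ gives $K_\tau(V(x))\lesssim\sqrt\tau(\log n)^{1/2-1/s}+1/n$. So the sum is $\lesssim\ell_n^{1/2}(\log n)^{1/2-1/s}=b_n$.

\emph{Proof of (iii).} By \eqref{eq:tailV}, $V(x)$ is bounded in $L_{m'}(\Pb)$ for some $m'>2$. The weights sum to one and their absolute values have a bounded sum. So \eqref{eq:incr} gives $\E|G^Z(x,y)-Z(x)Z(y)|\lesssim h^{\bg/2}$, and hence $\E\|G^Z(x,\cdot)-G^Z(x',\cdot)\|_{L_1}\lesssim(|x-x'|+h)^{\bg/2}$. Interpolating between $L_1(\Pb)$ and $L_{m'}(\Pb)$ proves the bound on the increments. For fixed $Z$, Fatou's lemma shows that $\|Z(x)Z\|_{L_1}\in L_{m'}(\Pb)$, and the same interpolation proves the last claim.
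\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Steps 1 to 3 hold for every bandwidth admitted in Section~\ref{sec:upper}.

\emph{Step 1: Centering.} Let $e_j=\mu(x_j)-\tilde\mu_j$ and $D_n=\sup_x(ph)^{-1}\sum_{|x_j-x|\le h}|e_j|$. Put $m_n=\lceil\log n\rceil$. Each block mean has variance at most $v=(L+\sigma^2)n^{-3/4}$. If $|e_j|>u$, then at least $m_n+1$ of the $2m_n+1$ block means deviate by more than $u$. Hence $\Pb(|e_j|>u)\le(4v/u^2)^{m_n+1}$, which gives $\|e_j\|_{m_n}\le4\sqrt v$. Cover $[0,1]$ by at most $2n^{1/\gamma}$ intervals of length $h$. By Minkowski's inequality,
\[
\|D_n\|_{m_n}\lesssim(2n^{1/\gamma})^{1/m_n}\sqrt v\lesssim n^{-3/8}.
\]
So $D_n\le n^{-1/3}$ with probability tending to one. From now on we condition on the curves used for centering and assume this bound.

\emph{Step 2: Bias and noise.} The $G_i$ are now independent. Since the diagonal $j=j'$ is excluded, they have the common mean $\bar\Gamma=\sum w_{j,j'}(\Gamma(x_j,x_{j'})+e_je_{j'})$. The mesh of $\mc X_{l_n}$ is at most $n^{-1/\bg}$, and $\Gamma$ is $\bg$-H\"older on the square. Therefore
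\begin{equation}\label{eq:bias}
\|\Pi_{l_n}\bar\Gamma-\Gamma\|_\infty\lesssim h^\gamma+D_n^2+n^{-1}\lesssim h^\gamma+n^{-2/3}.
\end{equation}
By independence of the errors,
\begin{align*}
\E\Big(\sum w_{j,j'}Z_i(x_j)\varepsilon_{i,j'}\Big)^2&\le\sigma^2\sum_{j'}\E\Big(\sum_jw_{j,j'}Z_i(x_j)\Big)^2\lesssim\frac1{ph},\\
\E\Big(\sum w_{j,j'}\varepsilon_{i,j}\varepsilon_{i,j'}\Big)^2&\le2\sigma^4\sum w_{j,j'}^2\lesssim\frac1{(ph)^2}.
\end{align*}
The first bound also holds with the roles of $j$ and $j'$ exchanged. The terms of $G_i$ which contain an $e_j$ have $L_2(\Pb)$-norm $\lesssim D_n$. Thus
\begin{equation}\label{eq:noise}
\sup_{i,x,y}\|G_i(x,y)-G^{Z_i}(x,y)\|_2\lesssim\varsigma_n:=(ph)^{-1/2}+n^{-1/3}.
\end{equation}

\emph{Step 3: The chain.} For $l\ge1$, $X_i^l(x)$ is a convex combination of two differences $G_i(x,\cdot)-G_i(x',\cdot)$ with $|x-x'|\le2^{-2^{l-1}}$. By \eqref{eq:noise} and Lemma~\ref{lem:moments}, we have $K_{\tau_l}(\|X_i^l(x)\|_{L_1})\le B_l$ for all $i$, $x$ and $l\ge0$, where
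\begin{equation}\label{eq:Bl}
B_l=\begin{cases}
C\sqrt{\tau_l}\,\big(2^{-\nu2^{l-1}}+h^\nu+\varsigma_n\big)&\text{for a regular class},\\
2\sup_xK_{\tau_l}(V(x))+C\sqrt{\tau_l}\,\varsigma_n&\text{otherwise}.
\end{cases}
\end{equation}
For $x\in\mc X_l$ let $\mc E_l(x)=\TM_{2^l}(X_1^l(x),\ldots,X_N^l(x))-\E X_1^l(x)$. Then
\begin{equation}\label{eq:decomp}
\hat\Gamma_n-\Gamma=\sum_{l\le l_n}\Pi_l\mc E_l+(\Pi_{l_n}\bar\Gamma-\Gamma).
\end{equation}
We apply Lemma~\ref{lem:trim} at every node with two seminorms, namely $|\langle\cdot,\phi_k\rangle|/\|\phi_k\|_\infty$ and the $L_1$-norm itself.

For the $L_1$-norm we need the expectation in that lemma. Independent centered variables satisfy $\E|\sum_i\xi_i|^{m_0}\le2\sum_i\E|\xi_i|^{m_0}$ \citep{vBE}. Using this for each $y$, with Lemma~\ref{lem:moments}(i) and \eqref{eq:noise}, gives $\E\|\bar X-\vartheta\|_{L_1}\lesssim n^{1/m_0-1}$.

The set $\mc X_l$ has at most $3^{2^l}$ elements. Hence, outside an event of probability at most $2\sum_{l\ge0}(168/z)^{2^l}$, we have for all $l\le l_n$ that
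\begin{equation}\label{eq:levels}
\max_{x\in\mc X_l}|\langle\mc E_l(x),\phi_k\rangle|\lesssim z^2B_l,\qquad\max_{x\in\mc X_l}\|\mc E_l(x)\|_{L_1}\lesssim n^{1/m_0-1}+z^2B_l .
\end{equation}
The exceptional probability tends to zero as $z\to\infty$. Linear interpolation does not increase these maxima, and $l_n\lesssim\log\log n$. So $\Delta_n=\hat T_n-T_\Gamma$ satisfies, on the same event,
\begin{equation}\label{eq:final}
\|\Delta_n\phi_k\|_\infty\lesssim z^2\sum_{l\le l_n}B_l+h^\gamma+n^{-2/3},\qquad\|\Delta_n\|_{C\to C}\lesssim z^2\sum_{l\le l_n}B_l+h^\gamma+o(1).
\end{equation}

\emph{Step 4: Summation.} Let $h=c_0r_{n,p}^{1/\gamma}$, where $r_{n,p}=a_{n,p}$ for $\mc P_H$. By \eqref{eq:anp}, $\ell_n/p\le r_{n,p}^{2+1/\gamma}$, and hence $\sum_l\sqrt{\tau_l}\,\varsigma_n\lesssim\ell_n^{1/2}\varsigma_n\lesssim r_{n,p}$. For a class that is not regular, Lemma~\ref{lem:moments}(ii) now gives $\sum_lB_l\lesssim r_{n,p}$.

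For a regular class, $\sum_l\sqrt{\tau_l}\,2^{-\nu2^{l-1}}\lesssim n^{-1/2}$. Moreover $\ell_n^{1/2}h^\nu\lesssim n^{-1/2}+h^\gamma$. This is clear if $h^\nu\le(\log n)^{-1/2}$, and otherwise $h^\gamma\ge(\log n)^{-\gamma/(2\nu)}\gtrsim\ell_n^{1/2}$. So again $\sum_lB_l\lesssim r_{n,p}$. The theorem follows from \eqref{eq:final} and Proposition~\ref{prop:pert}.
\end{proof}

\subsection{Proofs of Theorem \ref{th:clt} and Corollary \ref{cor:L2}}

\begin{proof}[Proof of Theorem~\ref{th:clt}(i)]
Put
\[
\mc R_n=\sqrt n\,\Delta_n\phi_k,\qquad\mc R_{n,m}=\sqrt n\sum_{l\le m}\Pi_l\big[x\mapsto\langle\mc E_l(x),\phi_k\rangle\big].
\]
The conditions on $h$ give $(h^\nu+\varsigma_n)\sqrt{\log n}\to0$. By \eqref{eq:Bl}, $\sqrt n\sum_{l\le l_n}B_l$ is bounded, and
\[
\limsup_{n\to\infty}\sqrt n\sum_{m<l\le l_n}B_l\lesssim\sum_{l>m}2^{l/2}\,2^{-\nu2^{l-1}}\to0\qquad(m\to\infty).
\]
By \eqref{eq:bias}, \eqref{eq:decomp} and \eqref{eq:levels}, uniformly over $\mc P$, the norms of $\mc R_n$ and $\mc R_{n,m}$ are $O_\Pb(1)$ and $\|\Delta_n\|_{C\to C}=o_\Pb(1)$. Moreover,
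\begin{equation}\label{eq:approx}
\lim_{m\to\infty}\limsup_{n\to\infty}\ \sup_{Z\in\mc P}\Pb\big(\|\mc R_n-\mc R_{n,m}\|_\infty>\epsilon\big)=0\qquad\text{for all }\epsilon>0 .
\end{equation}
Each $\mc R_{n,m}$ is piecewise linear on the fixed grid $\mc X_m$. So $\mc R_n$ is asymptotically equicontinuous, uniformly over $\mc P$. The identity in \eqref{eq:S} gives $\omega(S_kf;u)\lesssim\omega(f;u)+u^{\bg}\|f\|_\infty$. Together with \eqref{eq:lin} this proves \eqref{eq:equi}.

Now fix $Z$ and $m$. By Lemma~\ref{lem:moments}(iii) and \eqref{eq:noise},
\begin{equation}\label{eq:L2conv}
\max_i\E\|G_i(x,\cdot)-Z_i(x)Z_i\|_{L_1}^2\to0\qquad\text{for each }x .
\end{equation}
The variables $\|Z_i(x)Z_i\|_{L_1}$ are i.i.d.\ and square-integrable. Hence $\max_i\|G_i(x,\cdot)\|_{L_1}=o_\Pb(\sqrt n)$. In $\mc R_{n,m}$ a bounded number of terms is deleted at each of finitely many nodes, so the trimming changes $\mc R_{n,m}$ by $o_\Pb(1)$. Without trimming the sum telescopes. With $H_i(x)=\langle Z_i,\phi_k\rangle Z_i(x)$, \eqref{eq:L2conv} and independence therefore give
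\[
\mc R_{n,m}=\Pi_m\Big[N^{-1/2}\sum_{i\le N}(H_i-\E H_i)\Big]+o_\Pb(1)\ \stackrel D\to\ \Pi_m\mc W .
\]
Letting $h\to0$ in Lemma~\ref{lem:moments}(iii) yields $\|H_1(x)-H_1(x')\|_2\lesssim|x-x'|^\nu$. So $\mc W$ has a continuous version, and $\Pi_m\mc W\to\mc W$ uniformly. By \eqref{eq:approx} and \citet[Theorem 3.2]{Bil}, $\mc R_n\to\mc W$ in distribution in $C[0,1]$. Theorem~\ref{th:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}(ii)]
Put $h=n^{-1/(2\gamma)}$ and pass to a subsequence along which $ph=O(\log n)$. With $g$, $Z_*$ and $W_0$ as in Section~\ref{sec:prooflower}, let $J=\lfloor h^{-1/2}\rfloor$, $z_l=(l-1/2)/J$ and $f_l=c_2n^{-1/2}g((\cdot-z_l)/h)$. For small $c_3$ the Gaussian processes $c_3(Z_*+W_0f_l)$, $l=1,\ldots,J$, lie in $\mc P(s,\kappa)$.

Condition on the normal coefficients of the curves. This shows that the Kullback--Leibler divergence of the $l$-th hypothesis from the one given by $c_3Z_*$ is at most
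\[
\frac{nc_3^2}{2\sigma^2}\sum_jf_l(x_j)^2\lesssim c_2^2\max(ph,1).
\]
For small $c_2$ this is below $(\log J)/10$. By Fano's inequality, no test identifies $l$ with maximal error probability tending to zero.

Under the $l$-th hypothesis, Lemma~\ref{lem:bump} with $\Gamma_0=\Gamma_*$ and $a=1$ gives $\|\phi_k-1-f_l\|_\infty=o(n^{-1/2})$. If an estimator satisfied \eqref{eq:equi}, we would have
\[
\max_{1\le j\le J}\Big|\sqrt n\,|\hat\phi_n(z_j)-\hat\phi_n(z_j+h)|-c_2\,1\{j=l\}\Big|\to0
\]
in probability, uniformly in $l$. The index of the largest increment would then identify $l$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L2}]
(i) Let $\bar Z_j$ be the average of $Z$ over $[x_j-1/p,x_j+1/p]\cap[0,1]$. Each point lies in at most $2C_D$ of these intervals, so $p^{-1}\sum_j\bar Z_j^2\le2C_D\|Z\|_{L_2}^2$. Also $\|\bar Z_j-Z(x_j)\|_2\lesssim p^{-\bg/2}\le1/n$. Thus the $\bar Z_j$, in place of the $Z(x_j)$, satisfy \eqref{eq:moment} with $\kappa=1/2$ and \eqref{eq:incr}. The proof of Lemma~\ref{lem:moments} uses no other property of the $Z(x_j)$. So the lemma holds for $\bar G^Z=\sum w_{j,j'}\bar Z_j\bar Z_{j'}$.

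The difference satisfies $\sup_{x,y}\E|G^Z(x,y)-\bar G^Z(x,y)|\lesssim1/n$. It adds $O(1/n)$ to each $B_l$, and hence $o(n^{-1/2})$ to their sum. In the treatment of $\mc R_{n,m}$ for fixed $m$, \eqref{eq:L2conv} holds for $G_i-(G^{Z_i}-\bar G^{Z_i})$. The remaining part is negligible both in the centered sums and in the deleted terms, since $\E[n^{-1/2}\sum_i\|(G^{Z_i}-\bar G^{Z_i})(x,\cdot)\|_{L_1}]\lesssim n^{-1/2}$. The proofs are otherwise unchanged.

(ii) All the relevant constructions in Section~\ref{sec:prooflower} have $R=1$. Use them with $J=2$ and with $1/n$ in place of $\ell_n$. Since $\|h_1^{-1/2}g_{l,1}\|_{L_2}\le\sqrt2$, we have $\E\|U\|_{L_2}^s\le(1+2\sqrt2)^s$. So the hypotheses lie in $\mc P_{L_2}(s)$ for small $c_3$. Compare $P_0$ with $P_{0,1}$ for the FPC, and with $P_{1,2}$ for the kernel. The separations are computed as before, and the divergence is at most $c_2^2$. The two-point bound \citep[Theorem 2.2]{Tsy} gives the claim.
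\end{proof}

\begin{thebibliography}{99}
\bibitem[Bartl and Mendelson(2025)]{BM} D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.
\bibitem[Belhakem et al.(2025)]{BPRR} R. Belhakem, F. Picard, V. Rivoirard and A. Roche. Minimax estimation of functional principal components from noisy discretized functional data. \emph{Scand. J. Statist.} 52, 38--80, 2025.
\bibitem[Berger and Holzmann(2024)]{BH} M. Berger and H. Holzmann. Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641v1, 2024.
\bibitem[Billingsley(1999)]{Bil} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.
\bibitem[Bourarach et al.(2026)]{Bou} N. Bourarach, F. Picard, V. Rivoirard and A. Roche. Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417, 2026.
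\bibitem[Cai et al.(2026)]{CLH} L. Cai, W. Li and Q. Hu. Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049, 2026.
\bibitem[Dauxois et al.(1982)]{DPR} J. Dauxois, A. Pousse and Y. Romain. Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. \emph{J. Multivariate Anal.} 12, 136--154, 1982.
\bibitem[Devroye et al.(2016)]{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725, 2016.
\bibitem[Freedman(1975)]{Fre} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118, 1975.
\bibitem[Hall et al.(2006)]{HMW} P. Hall, H.-G. M\"uller and J.-L. Wang. Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} 34, 1493--1517, 2006.
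\bibitem[Holzmann and Wilk(2026)]{HW} H. Holzmann and K. Wilk. Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931, 2026.
\bibitem[Kato(1995)]{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1995.
\bibitem[Li and Hsing(2010)]{LH} Y. Li and T. Hsing. Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. \emph{Ann. Statist.} 38, 3321--3351, 2010.
\bibitem[Lugosi and Mendelson(2021)]{LM} G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 393--410, 2021.
\bibitem[Mohammadi and Panaretos(2021)]{MP} N. Mohammadi and V. M. Panaretos. Functional data analysis with rough sample paths? arXiv:2105.12035, 2021.
\bibitem[Oliveira and Resende(2023)]{OR} R. I. Oliveira and L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, 2023.
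\bibitem[Osborn(1975)]{Osb} J. E. Osborn. Spectral approximation for compact operators. \emph{Math. Comp.} 29, 712--725, 1975.
\bibitem[Tsybakov(2009)]{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[von Bahr and Esseen(1965)]{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303, 1965.
\bibitem[Yan and Yao(2026)]{YY} S. Yan and F. Yao. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228, 2026.
\bibitem[Yurinskii(1976)]{Yur} V. V. Yurinskii. Exponential inequalities for sums of random vectors. \emph{J. Multivariate Anal.} 6, 473--499, 1976.
\bibitem[Zhou et al.(2022)]{ZWY} H. Zhou, D. Wei and F. Yao. Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768, 2022.
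\end{thebibliography}

\appendix

\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $x\le y$, and let $x'$ and $y'$ be their nearest points in $[h/2,1-h/2]$. The intervals $I_1=(x'-h/2,x')$ and $I_2=(y',y'+h/2)$ lie in $[0,1]$, within distance $h$ of $x$ and $y$ respectively, and $I_1$ lies to the left of $I_2$.

Divide $I_1$ into $2\zeta+1$ pieces of equal length. If $c_0$ is large, each piece contains at least $m$ design points, for an integer $m\ge1$ with $m\gtrsim ph$. From the first $m$ points of each of the $\zeta+1$ odd-numbered pieces, form $m$ disjoint tuples with one point per piece. The points of a tuple are at least $h/(4\zeta+2)$ apart, so their Lagrange weights for evaluation at $x$ are bounded. Averaging over the tuples gives weights of size $O(1/(ph))$ which reproduce polynomials of degree $\zeta$ at $x$.

Do the same for $I_2$ and $y$, and let $w_{j,j'}(x,y)$ be the product of the two weights. It is supported on pairs with $x_j<x_{j'}$. Taylor's formula on the convex triangle gives the bound $Ch^\gamma$. For $x>y$ put $w_{j,j'}(x,y)=w_{j',j}(y,x)$.
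\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $\tau=t/N$, $u=zB/\tau$ and $V_i=\|X_i\|_{L_1}$. Choose $V_i\le V'+V''$ with $\E V'\le2B$ and $\E(V'')^2\le4B^2/\tau$. The function $v\mapsto\min(v,v^2/u)$ is increasing and $V_i\le2\max(V',V'')$. Hence $\E\min(V_i,V_i^2/u)\le2\E V'+4\E(V'')^2/u\le20B$. Consequently
\begin{equation}\label{eq:trunc}
\E[V_i1\{V_i>u\}]\le20B,\qquad\Pb(V_i>u)\le20\tau/z,\qquad\E[V_i^21\{V_i\le u\}]\le20uB .
\end{equation}

Let $X_i'=X_i1\{V_i\le u\}$, with average $\bar X'$. The probability that at least $t$ of the $V_i$ exceed $u$ is at most $\binom Nt(20\tau/z)^t\le(55/z)^t$. Outside this event all $X_i$ with $V_i>u$ are deleted. The trimmed mean then differs from $\bar X'$ by at most $tu/N=zB$ in norm.

Let $F=|\bar X'-\vartheta|_*$. By \eqref{eq:trunc}, $\E F\le\E|\bar X-\vartheta|_*+20B$. As in \citet{Yur}, consider the Doob martingale of $F$. Omitting $X_i'$ changes $F$ by at most $\|X_i'\|_{L_1}/N$. So the $i$-th martingale difference is bounded by $(\|X_i'\|_{L_1}+\E\|X_i'\|_{L_1})/N\le b:=2zB/t$. By \eqref{eq:trunc} the conditional variances sum to at most $v:=80zB^2/t$. The inequality of \citet{Fre} gives
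\[
\Pb\big(F-\E F>\sqrt{2vy}+2by/3\big)\le e^{-y}.
\]
For $y=zt$ the deviation is at most $14z^2B$, and $e^{-y}\le z^{-t}$. Adding the three deviations and the two probabilities proves the first claim.

For the second claim take $z=1$. By \eqref{eq:trunc}, the centered average of the $\langle X_i',\phi\rangle$ has standard deviation at most $(20uB/N)^{1/2}\le5B$. The centered average of the $\langle X_i-X_i',\phi\rangle$ has first absolute moment at most $40B$.
\end{proof}

\end{document}
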